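# Order-optimal Restart Strategies for Monotone Parameter-dependent Algorithms with Unknown Cost and Success Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart strategies are studied for randomized algorithms with an integer parameter $\lambda$, such as a population size. Runs are assumed to be independent, with an expected cost $F(\lambda)\ge\lambda$ and a success probability $p(\lambda)$ that do not decrease with $\lambda$. Neither function is known. Let $\ell=\min_\lambda F(\lambda)/p(\lambda)$ be the expected runtime obtained by repeating complete runs with the best parameter. A strategy is constructed that succeeds at expected cost $O(\ell\log^2\ell/\log\log\ell)$ by observing run lengths and aborting runs. In the worst case, no strategy that observes only lengths and outcomes achieves a smaller order, even if it may randomize and resume runs. Every schedule fixed in advance, including doubling, has worst-case cost $\Omega(\ell^2)$. If no run exceeds its mean length by more than a known constant factor, the optimal order is $\ell\log\ell$. For unknown deterministic costs and a sharp success threshold of at most $n$, the optimal cost ratio is $(1+o(1))\log_2 n$.

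## 1 Introduction

Many optimization algorithms have a parameter $\lambda$ that trades effort for reliability. Examples are the population size of an Evolution Strategy (ES), the number of steps granted to a local search, and the cost bound of a backtracking search. A good value is rarely known beforehand. The algorithm is therefore restarted with different values until a run succeeds, usually by doubling $\lambda$ after each failure [1].

Schönenberger and Beyer [2] asked for the optimal choice of these values when the cost of a run grows with $\lambda$. Among additive, multiplicative, and power-law sequences, they found that only the multiplicative ones have bounded relative loss. Doubling attains the best asymptotic bound, which is 3. Their analysis uses two simplifications: a run succeeds exactly when $\lambda$ reaches an unknown threshold $\hat\lambda$, and its cost is proportional to $\lambda$. This is the online bidding problem, in which the corresponding cost ratio 4 is optimal among all deterministic strategies [3].

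Neither simplification can be taken for granted. The success of an ES is random [4]. Its convergence speed varies with the population size in a way that depends on the step-size rule [5]. The run lengths of randomized backtracking can be heavy-tailed [6].

Each simplification has been removed separately. Luby, Sinclair, and Zuckerman [7] considered an unknown success probability when $\lambda$ is a time limit, so that the strategy controls the cost. They showed that the best universal strategy loses a logarithmic factor. Helmert et al. [8], working on heuristic search, considered a sharp threshold with an unknown deterministic cost. In the present notation, their budgeted exponential search loses a factor $O(\log\hat\lambda)$. Other restart schemes for population sizes assume a runtime that grows linearly above the threshold [9]. General algorithm configuration needs no such structure, but pays for every candidate parameter [10].

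The present work removes both simplifications and keeps only monotonicity: a larger $\lambda$ is neither cheaper on average nor less reliable. Suppose that the best parameter is at most $n$, that its success probability is at least $1/P$, and that no run is longer than $H$ times its mean, where $H=\infty$ is allowed. For known $n,P,H$ with $P\le2^{\sqrt n}$, the optimal worst-case ratio between the expected cost and $\ell$ is shown to be

$$
\Theta\left(\log n+\log P+\frac{\log n\,\log\min(P,H)}{\log\log n}\right).\tag{1}
$$

The first two terms correspond to the settings of [8] and [7]. The third is new. It shows that with widely varying run lengths the two losses multiply, apart from a saving of $\log\log n$. If nothing is known except monotonicity and $F(\lambda)\ge\lambda$, the optimal worst-case cost is $\Theta(\ell\log^2\ell/\log\log\ell)$. Adapting to the observed run lengths is essential here, whereas a fixed schedule is order-optimal in [2] and [7].

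The upper bound rests on two ideas. First, a batch of runs under a common time limit acts as a noisy comparison with the best parameter, provided that the success probability of this parameter has been guessed. Second, many guesses can share one search if its progress is occasionally confirmed by a longer batch.

Several tools are borrowed. Weighted medians with multiplicative updates are standard in learning and in noisy binary search [11, 12]. Candidates are taken from the quantiles of the queried points as in [13]. Cheap unreliable comparisons are combined with expensive reliable ones in [14], and search without an upper bound goes back to [15].

Section 2 defines the model and two building blocks. Section 3 introduces the loss and bounds it from above and below. Section 4 combines these bounds into the main results, Theorems 9 and 10. Section 5 discusses limitations and open questions.

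## 2 Restart Strategies

All logarithms have base 2. Constants in asymptotic notation are absolute unless stated otherwise.

A run of $\mathbf A(\lambda)$, where $\lambda\in\mathbb N=\{1,2,\dots\}$, ends after a random number $T_\lambda\in\mathbb N$ of function evaluations. It is then either successful or unsuccessful. The length and the outcome of a run may depend on each other in any way, but different runs are independent. Write

$$
F(\lambda)=\mathbb E\,T_\lambda<\infty,\qquad p(\lambda)=\Pr[\mathbf A(\lambda)\text{ is successful}].
$$

The algorithm is called *monotone* if $F$ and $p$ are nondecreasing, $p$ is not identically zero, and $F(\lambda)\ge\lambda$. The last condition holds for a population size, since one generation takes $\lambda$ evaluations.

The algorithm has *spread* at most $H\in[1,\infty]$ if $T_\lambda\le HF(\lambda)$ almost surely for all $\lambda$. Thus $H=1$ means deterministic lengths, and $H=\infty$ is no restriction. A *threshold algorithm* is a monotone algorithm of spread 1 that succeeds exactly for $\lambda\ge\hat\lambda$. This is the setting of [2] before the cost is taken to be linear. A Las Vegas algorithm that is charged $\lambda$ steps for a run with time limit $\lambda$ is also monotone with spread 1.

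A *restart strategy* $\mathcal R$ spends one evaluation at a time, either on a new run with a parameter of its choice or on an unfinished run. After each evaluation it learns whether that run has ended and, if so, its outcome. Its decisions may depend on these observations and on random bits. It stops at the first success. The strategies constructed below are deterministic and never resume a run, while the lower bounds allow both randomization and resumption.

A strategy is *oblivious* if it is a possibly random sequence of pairs $(\lambda_k,t_k)$ chosen in advance. Its $k$th run uses $\lambda_k$ and is aborted at the cutoff $t_k\le\infty$. All strategy types in [2] are oblivious.

The first building block is $\operatorname{Probe}(\lambda,k,t)$. It executes runs of $\mathbf A(\lambda)$ one after another until $k$ runs have ended, using at most $t$ evaluations in total. If a run succeeds, the whole strategy stops. Otherwise the probe returns one of two answers.

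- If $k$ runs have ended, the answer is *low*. This answer *rejects* all values $\le\lambda$.
- If the time was insufficient, the answer is *high*. This answer rejects all values $\ge\lambda$.

For the analysis, fix any value $\hat\lambda$ with $p(\hat\lambda)>0$ and put

$$
\hat F=F(\hat\lambda),\qquad\hat p=p(\hat\lambda),\qquad\hat\ell=\hat F/\hat p .
$$

A probe is *wrong* if it returns an answer that rejects $\hat\lambda$. A probe that produces a success is not wrong.

**Theorem 1.** *Let $\mathbf A$ be monotone. Given all earlier observations, $\operatorname{Probe}(\lambda,k,t)$ is wrong with probability at most $e^{-k\hat p}+k\hat F/t$.*

*Proof.* The answer low rejects $\hat\lambda$ only if $\lambda\ge\hat\lambda$. It requires $k$ unsuccessful runs, which has probability at most $(1-\hat p)^k\le e^{-k\hat p}$. The answer high rejects $\hat\lambda$ only if $\lambda\le\hat\lambda$. It requires the total length of $k$ runs to exceed $t$. By Markov's inequality, this has probability at most $kF(\lambda)/t\le k\hat F/t$. ∎

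The second building block is $\operatorname{Search}(I,Q,k,t)$, where $I$ is a finite interval of integers. Every element of $I$ starts with weight 1, and the following step is executed $Q$ times. An $x\in I$ is chosen such that both $\{y\le x\}$ and $\{y\ge x\}$ carry at least half of the total weight. Then $\operatorname{Probe}(x,k,t)$ is called, and the weights of the rejected values are halved.

A maximal subinterval of $I$ that contains no probed value is called a *gap*.

**Theorem 2.** *Suppose that $\operatorname{Search}(I,Q,k,t)$ ends without a success. Let $N(y)$ be the number of its probes that rejected $y\in I$. Then*

$$
N(y)\ge\tfrac25Q-\log|I|.\tag{2}
$$

*If $y$ lies in a gap $G$ and $N(y)<Q/5$, then $|G|\le2^{-Q/5}|I|$.*

*Proof.* Each step multiplies the total weight by at most $3/4<2^{-2/5}$. Therefore

$$
\sum_{y\in I}2^{-N(y)}\le2^{-2Q/5}|I|.
$$

Keeping one term gives (2). Since $N$ is constant on a gap, keeping the terms in $G$ gives the second claim. ∎

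One tail estimate will be used twice. Let $X$ count how many of $Q$ successive events occur, where each has probability at most $1/20$ given the past. Then $\mathbb E\,2^X\le(21/20)^Q$, and hence

$$
\Pr[X\ge Q/5]\le(21/20)^Q\,2^{-Q/5}\le2^{-Q/8}.\tag{3}
$$

## 3 The Loss Function

Repeating $\mathbf A(\lambda)$ until it succeeds has expected cost $F(\lambda)/p(\lambda)$. The reference cost is therefore

$$
\ell(\mathbf A)=\min_\lambda\frac{F(\lambda)}{p(\lambda)}.
$$

The minimum exists because $F(\lambda)\ge\lambda$. Even with full knowledge of $\mathbf A$, no strategy that completes one run after another does better. Indeed, each run that it starts contributes $p(\lambda)$ to the probability of success and $F(\lambda)\ge\ell(\mathbf A)p(\lambda)$ to the expected cost.

Let $C(\mathcal R,\mathbf A)$ be the expected number of evaluations used by $\mathcal R$. The *loss* is $C(\mathcal R,\mathbf A)-\ell(\mathbf A)$. For a threshold algorithm $\ell(\mathbf A)=F(\hat\lambda)$, so this is the loss of [2]. The bounds below are stated for $C$.

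In Sections 3.1 and 3.2, an integer $n\ge4$ and a trial value $L\ge1$ for $\hat\ell$ are given. Let $\hat\kappa$ be the power of two with

$$
1\le\hat\kappa\hat p<2.
$$

For a sufficiently large absolute integer constant $a_0$, put

$$
a=\max(a_0,\lceil\log n\rceil),\qquad w=\lfloor\tfrac18\log a\rfloor,\qquad s=2^w.
$$

Then $a=\Theta(\log n)$ and $w=\Theta(\log\log n)$.

### 3.1 Upper Bound for Arbitrary Run Lengths

A *short probe* with guess $\kappa$ is $\operatorname{Probe}(\cdot,4\kappa,256L)$. If $\kappa=\hat\kappa$ and $\hat\ell\le L$, Theorem 1 shows that it is wrong with probability at most

$$
e^{-4}+8/256<1/20.\tag{4}
$$

By (2) and (3), a search with $O(\log n)$ such probes then succeeds with high probability. Trying every guess in this way costs $O(L\log n)$ per guess.

Algorithm 1 handles $w$ consecutive guesses at the same order of cost, starting from a power of two $\kappa_0$. It uses *long probes* $\operatorname{Probe}(\cdot,s^3\kappa_0,2s^5L)$, which are reliable for all $w$ guesses at once. Only long probes remove candidates. The progress made under a false guess is therefore kept when that guess is abandoned.

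**Algorithm 1:** $\operatorname{Band}(\kappa_0,L)$

Initialize $I=\{1,\dots,n\}$, $\kappa=\kappa_0$, and $Q=\lceil a/s\rceil$. While $I\ne\emptyset$ and $\kappa<s\kappa_0$:

1. Execute $\operatorname{Search}(I,Q,4\kappa,256L)$. Let $S$ be the set of probed values.
2. Set $I'=I$. While $I'\cap S\neq\emptyset$, apply a long probe to a median of $I'\cap S$ and delete the rejected values from $I'$.
3. If $|I'|>2^{-Q/5}|I|$, double $\kappa$.
4. Set $I=I'$.

**Theorem 3.** *Algorithm 1 always uses $O(aL)$ evaluations. If $\mathbf A$ is monotone, $\hat\lambda\le n$, $\hat\ell\le L$, and $\kappa_0\le\hat\kappa<s\kappa_0$, it produces a success with probability at least $9/10$.*

*Proof.* At most $w\le s-1$ iterations double $\kappa$. Every other iteration multiplies $|I|$ by at most $2^{-Q/5}$. Since $n\le2^a$, there are at most $5a/Q+1\le5s+1$ iterations of this second kind. The total is at most $6s$.

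Each long probe at least halves $|I'\cap S|$. An iteration thus uses at most $\log Q+1\le8w+9$ long probes. Because $Q\le2a/s$ and $s^8\le a$, the cost is at most

$$
6s\left(256LQ+(8w+9)\,2s^5L\right)=O(aL).
$$

Under the additional hypotheses, $1/s<\kappa_0\hat p<2$. By Theorem 1, a long probe is wrong with probability at most

$$
e^{-s^2}+\frac{s^3\kappa_0\hat p\,\hat\ell}{2s^5L}\le\frac2{s^2}.
$$

Call the execution *faulty* if some long probe is wrong, or if some search with $\kappa=\hat\kappa$ contains at least $Q/5$ wrong probes. By (3), (4), and a union bound, the probability of a faulty execution is at most

$$
\frac{12(8w+9)}{s}+6s\,2^{-Q/8}.
$$

This is below $1/10$ if $a_0$ is large enough.

Suppose that an execution is not faulty and contains no success. Then $\hat\lambda$ is never deleted, so $I$ never becomes empty. Consider an iteration with $\kappa=\hat\kappa$. After step 2, the interval $I'$ contains $\hat\lambda$ and no element of $S$. It is therefore part of the gap containing $\hat\lambda$. Since $N(\hat\lambda)<Q/5$, Theorem 2 gives $|I'|\le2^{-Q/5}|I|$, and $\kappa$ is not doubled.

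Consequently $\kappa$ never exceeds $\hat\kappa$, and the loop never ends. This contradicts the bound of $6s$ iterations. Hence every execution that is not faulty contains a success. ∎

### 3.2 Upper Bound for Bounded Spread

If the spread is at most $H<\infty$, then $O(H)$ runs suffice to recognize that a parameter is expensive. For guesses $\kappa$ much larger than $H$, this is cheaper than a short probe.

**Algorithm 2:** $\operatorname{Single}(\kappa,L)$

1. Set $B=2L/\kappa$ and $k=\lceil80H\rceil$. Execute $\operatorname{Search}(\{1,\dots,n\},10a,k,20kB)$.
2. Sort the $10a$ probed values, keeping repetitions.
3. For the values $x$ in positions $a,2a,\dots,10a$, call $\operatorname{Probe}(x,4\kappa,6400L)$.

**Theorem 4.** *Algorithm 2 always uses $O(L+aHL/\kappa)$ evaluations. If $\mathbf A$ is monotone with spread at most $H$, and if $\hat\lambda\le n$, $\hat\ell\le L$, and $\kappa=\hat\kappa$, it produces a success with probability at least $9/10$.*

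*Proof.* The cost bound follows by adding the time limits.

Under the hypotheses, $\hat F=\hat p\hat\ell\le B$. Call $x$ *good* if $x\ge\hat\lambda$ and $F(x)\le40B$. The good values form an interval that contains $\hat\lambda$.

Consider a probe of step 1 at a value $x$ that is not good. If $x<\hat\lambda$, it rejects $\hat\lambda$ only by answering high. This has probability at most $k\hat F/(20kB)\le1/20$. If $x>\hat\lambda$, then $F(x)>40B$, and the probe rejects $\hat\lambda$ only by answering low. In that case $k$ runs have total length below $kF(x)/2$. Since $\operatorname{Var}T_x\le HF(x)^2$, Chebyshev's inequality bounds the probability by $4H/k\le1/20$.

By (3), except with probability $2^{-10a/8}$, fewer than $2a$ rejections of $\hat\lambda$ come from values that are not good. If the search ends without a success, (2) gives $N(\hat\lambda)\ge3a$. More than $a$ entries of the sorted list are then good. They are consecutive, so step 3 selects a good value $x$.

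The probe at this $x$ produces no success with probability at most

$$
e^{-4}+\frac{4\kappa\cdot40B}{6400L}=e^{-4}+\frac1{20}<0.07.
$$

The total failure probability is therefore below $1/10$. ∎

The two procedures are now combined. For $P\ge1$, define

$$
\Psi(n,P,H)=\log n+\log P+\frac{\log n\,\log\min(P,H)}{\log\log n}.
$$

With $h=\min(P,H)$, the procedure $\operatorname{Round}(n,P,H,L)$ first calls $\operatorname{Band}(s^j,L)$ for all $j\ge0$ with $s^j\le2h$. It then calls $\operatorname{Single}(\kappa,L)$ for all powers of two with $2h<\kappa<2P$.

**Corollary 1.** *$\operatorname{Round}(n,P,H,L)$ always uses $O(L\,\Psi(n,P,H))$ evaluations. If $\mathbf A$ is monotone with spread at most $H$, and if $\hat\lambda\le n$, $\hat p\ge1/P$, and $\hat\ell\le L$, it produces a success with probability at least $9/10$.*

*Proof.* There are at most $1+\log(2h)/w$ calls of Algorithm 1, each of cost $O(aL)$. Algorithm 2 is called only if $H<P$, and then only with $\kappa>2H$. Summing a geometric series shows that these calls cost $O(L\log P+aL)$ together.

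Since $\hat\kappa<2P$, one of the calls satisfies the hypotheses of Theorem 3 or Theorem 4. ∎

### 3.3 Upper Bound for Threshold Algorithms

For threshold algorithms, occasional confirmation even gives the optimal leading constant. The cutoff can be raised in small steps without starting a new bisection each time.

Assign to $\lambda\in\mathbb N$ the weight

$$
\pi(\lambda)=\frac1{\log(\lambda+1)}-\frac1{\log(\lambda+2)}.
$$

These weights decrease and sum to 1. They satisfy

$$
\log\frac1{\pi(\lambda)}\le\log(\lambda+1)+2\log\log(\lambda+2).\tag{5}
$$

A *$\pi$-median* of a nonempty open integer interval $(\alpha,\beta)$, with $\beta\le\infty$, is an element $x$ such that $(\alpha,x)$ and $(x,\beta)$ each have at most half of its weight.

**Algorithm 3:** strategy $\mathcal R^{\mathrm{th}}_m$ for an integer $m\ge2$

Initialize $\alpha=0$, $\beta=\infty$, $t=1$, and $V=0$. Repeat the following *phase* until a run succeeds.

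1. Set $\beta'=\beta$. Perform $m^2$ bisection steps, stopping early if $\beta'=\alpha+1$. A step runs $\mathbf A(x)$ with cutoff $t$ at a $\pi$-median $x$ of $(\alpha,\beta')$. If the run ends, set $\alpha=x$. Otherwise set $\beta'=x$.
2. If $\beta'<\infty$, run $\mathbf A(\beta')$. Use no cutoff if $\beta'=\alpha+1$, and the cutoff $mt$ otherwise.
3. If a run ended in step 2, the phase is *refuted*. Set $\alpha=\beta'$ and $t=(1+1/m)F(\beta')$. If now $t>V$, *reset* $\beta=\infty$.
4. Otherwise the phase is *confirmed*. Set $\beta=\beta'$ and $V=mt$.

**Theorem 5.** *Let $\mathbf A$ be a threshold algorithm with threshold $\hat\lambda$, and let $d=\log(1/\pi(\hat\lambda))$. Then*

$$
C(\mathcal R^{\mathrm{th}}_m,\mathbf A)\le\left(\left(1+\frac7m\right)d+O(m^3)\right)F(\hat\lambda).
$$

*Proof.* Put $\bar t=(1+1/m)F(\hat\lambda)$. A nonzero value of $\alpha$ is the parameter of an unsuccessful run. Hence $\alpha<\hat\lambda$ and $t\le\bar t$ hold throughout.

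At the start of a phase, $\beta<\infty$ implies $F(\beta)>V\ge t$. This is established by a confirmed phase and preserved by the reset rule. It follows that $F(\beta')>t$ in every refuted phase, whether $\beta'$ equals $\beta$ or was set in step 1. If $\beta'=\beta$ in such a phase, a reset occurs. Thus $\alpha<\beta$ holds at the start of every phase.

A refuted phase multiplies $t$ by at least $1+1/m$. Its cost is at most $m^2+1$ times the new value of $t$. All refuted phases together therefore cost at most $(m^2+1)(m+1)\bar t$. The phase containing the success costs at most $(m^2+m)\bar t$.

Divide the execution into *epochs* at the resets. Within an epoch, the interval $(\alpha,\beta)$ never grows. A confirmed phase performs all $m^2$ bisection steps, so it multiplies the weight of this interval by at most $2^{-m^2}$. The resulting interval contains $\alpha+1\le\hat\lambda$ and thus has weight at least $\pi(\hat\lambda)$. Hence an epoch has at most $d/m^2$ confirmed phases.

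If $t^*$ is the value of $t$ in the last of them, their total cost is at most

$$
\frac d{m^2}(m^2+m)t^*=\left(1+\frac1m\right)d\,t^*.
$$

The epoch ends only when $t>V=mt^*$. The successive values of $t^*$ therefore grow by a factor of at least $m$, and their sum is at most $\bar t\,m/(m-1)$. All confirmed phases together cost at most

$$
\frac{(m+1)^2}{m(m-1)}\,dF(\hat\lambda)\le\left(1+\frac7m\right)dF(\hat\lambda).
$$

There are finitely many phases of either kind, so a success occurs. Adding the three contributions proves the claim. ∎

### 3.4 Lower Bounds for All Strategies

Each lower bound draws an algorithm at random from a finite family. A bound on the average cost then holds for some member of the family. The random bits of the strategy may be regarded as fixed.

The *silent execution* is the execution in which every finished run is reported as unsuccessful. It agrees with the actual execution until the first success. The following fact will be applied to it. Let $c$ be uniform on $v$ values. Suppose that a deterministic procedure asks yes/no questions about $c$ and names one candidate with each question. Then

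$$
\Pr[c\text{ is among the first }k\text{ candidates}]<2^k/v,\tag{6}
$$

because the first $k$ levels of a binary tree have fewer than $2^k$ nodes.

**Theorem 6.** *Let $n\ge4$. For every strategy $\mathcal R$ there is a threshold algorithm $\mathbf A$ with $\hat\lambda\le n$, $\ell(\mathbf A)=n$, and*

$$
C(\mathcal R,\mathbf A)\ge n\max(1,\log n-2).
$$

*If $\mathcal R$ is oblivious, there is such an algorithm with $C(\mathcal R,\mathbf A)\ge n^2/4$.*

*Proof.* Let $\hat\lambda$ be uniform on $\{1,\dots,n\}$. Set $F(\lambda)=n$ for $\lambda\le\hat\lambda$ and $F(\lambda)=n^2\lambda$ otherwise. Every success costs at least $n$. A success at total cost at most $n^2$ requires a complete run with $\lambda=\hat\lambda$.

A run that reaches its $n$th evaluation answers the question whether $\lambda\le\hat\lambda$, and its candidate is $\lambda$. Nothing else is learned within this budget. By (6), for $0\le k\le\log n$ the cost is below $(k+1)n$ with probability at most $2^k/n$. The average cost is therefore at least

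$$
n\sum_{k=0}^{\lfloor\log n\rfloor}\left(1-2^k/n\right)\ge n(\log n-2).
$$

In an oblivious strategy, only runs with cutoff at least $n$ can end, and each of them costs at least $n$. A success within $n^2/2$ evaluations requires one of the first $\lfloor n/2\rfloor$ such runs to use $\hat\lambda$. This has probability at most $1/2$. ∎

The second bound adapts the averaging argument of [7].

**Theorem 7.** *Let $b\in\mathbb N$. For every strategy $\mathcal R$ there are a monotone algorithm $\mathbf A$ of spread 1 and a value $\hat\lambda\le b$ with $\hat p\ge2^{1-b}$, $\hat\ell=2^b$, and $C(\mathcal R,\mathbf A)\ge b\,2^b/8$.*

*Proof.* Let $\hat\lambda$ be uniform on $\{1,\dots,b\}$ and let $T_\lambda=2^\lambda$. Set $p(\lambda)=2^{\hat\lambda-b}$ for $\lambda\ge\hat\lambda$ and $p(\lambda)=0$ otherwise.

The silent execution does not depend on $\hat\lambda$. Averaged over $\hat\lambda$, a complete run with parameter $\lambda$ succeeds with probability at most $2\cdot2^\lambda/(b2^b)$. A success within $W$ evaluations thus has probability at most $2W/(b2^b)$. Take $W=b2^b/4$. ∎

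The third bound produces the product term in (1). The construction contains $K$ independent search problems, of which only one leads to a success. They occur with very different probabilities, so that all of them fit into one monotone algorithm with a small reference cost.

**Theorem 8.** *Let $n\ge2^{21}$, $1\le K\le\sqrt n$, and $u\ge n$ be integers. Put $M=\lceil\log n\rceil$ and $U=2M^{K-1}u$. For every strategy $\mathcal R$ there are a monotone algorithm $\mathbf A$ of spread at most $2M^K$ and a value $\hat\lambda\le n$ with*

$$
\hat p\ge\frac1{2M^{K-1}},\qquad\hat\ell\le4U,\qquad C(\mathcal R,\mathbf A)\ge\frac{KMU}{32}.
$$

*Proof.* Let $v=\lfloor n/K\rfloor$. For $1\le i\le K$, let block $i$ be $\{(i-1)v+1,\dots,iv\}$. Choose $c_i$ uniformly from block $i$, and choose $J$ uniformly from $\{1,\dots,K\}$, all independently. These choices determine the algorithm as follows.

Each run independently receives a *type*. Type $i\ge1$ has probability $q_i=M^{i-K}/2$, and type 0 has the remaining probability. For $\lambda\le n$, a run of type 0 has length $u$, and a run of type $i\ge1$ has length

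$$
\begin{cases}
u&\text{if }\lambda\le(i-1)v,\\
U&\text{if }(i-1)v<\lambda\le c_i,\\
MU&\text{if }\lambda>c_i.
\end{cases}
$$

Such a run succeeds exactly if its type is $J$ and $\lambda\ge c_J$. For $\lambda>n$, every run succeeds after $KMU\lambda$ evaluations.

For each type, length and success are nondecreasing in $\lambda$, and the length is at least $\lambda$. The algorithm is therefore monotone. Its spread is at most $MU/u=2M^K$. For $\hat\lambda=c_J$ one has $\hat p=q_J\ge q_1$. Using $u=q_1U$,

$$
\hat F\le u+q_JU+\sum_{i<J}q_iMU\le4q_JU,
$$

so $\hat\ell\le4U$.

Fix the types of all runs, in the order in which the runs are started. Consider the first $W=KMU/16$ evaluations of the silent execution. They depend on $c_1,\dots,c_K$ but not on $J$. No run with $\lambda>n$ ends during them.

A *$j$-query* occurs when a run of type $j$, with $\lambda$ in block $j$, reaches its $U$th evaluation. Whether the run ends at that moment answers the question whether $\lambda\le c_j$. The candidate of the query is $\lambda$. Call $j$ *hit* if some $j$-query has candidate $c_j$, or if some run of type $j$ receives $MU$ evaluations. The actual execution can succeed within $W$ evaluations only if $J$ is hit.

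Put $d=\lfloor\log v\rfloor-3$. Since $v\ge\sqrt n/2$ and $n\ge2^{21}$, one has $d\ge M/4$. Every hit index $j$ falls into at least one of three groups.

1. A run of type $j$ receives $MU$ evaluations. This holds for at most $W/(MU)=K/16$ indices.
2. There are more than $d$ $j$-queries. Every query takes $U$ evaluations of its own run, so this holds for at most $W/(Ud)\le K/4$ indices.
3. The value $c_j$ is a candidate of one of the first $d$ $j$-queries. Given all $c_i$ with $i\ne j$, the silent execution depends on $c_j$ only through the answers to the $j$-queries. By (6), the probability of this event is at most $2^d/v\le1/8$.

The expected number of hit indices is at most $K/16+K/4+K/8<K/2$. Since $J$ is independent of the silent execution, it is hit with probability below $1/2$. The average cost is therefore at least $W/2$. ∎

## 4 The Relative Loss Function

The *relative loss* is the loss divided by the reference cost. It equals the cost ratio $C/\ell$ minus one. The bounds of Section 3 determine the optimal order of this ratio, with and without prior information about the best parameter.

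### 4.1 Relative Loss with Known Bounds

Let

$$
\ell_{n,P}(\mathbf A)=\min\{F(\lambda)/p(\lambda):\lambda\le n,\ p(\lambda)\ge1/P\}.
$$

This equals $\ell(\mathbf A)$ if a best parameter satisfies both restrictions. Define

$$
R(n,P,H)=\inf_{\mathcal R}\sup_{\mathbf A}\frac{C(\mathcal R,\mathbf A)}{\ell_{n,P}(\mathbf A)}.
$$

The supremum is taken over the monotone algorithms of spread at most $H$ with $p(n)\ge1/P$.

**Theorem 9.** *Let $n\ge4$, $1\le P\le2^{\sqrt n}$, and $1\le H\le\infty$. Then*

$$
R(n,P,H)=\Theta\left(\log n+\log P+\frac{\log n\,\log\min(P,H)}{\log\log n}\right).
$$

*The upper bound holds for every $P\ge1$.*

*Proof.* For the upper bound, execute $\operatorname{Round}(n,P,H,L)$ for $L=1,2,4,\dots$. Let $\hat\lambda$ attain $\ell_{n,P}(\mathbf A)$, and let $L_0<2\hat\ell$ be the first value with $L_0\ge\hat\ell$. By Corollary 1, the round with $L=2^iL_0$ is reached with probability at most $10^{-i}$. The expected cost is at most a constant times

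$$
\Psi(n,P,H)\Big(2L_0+\sum_{i\ge1}10^{-i}2^iL_0\Big)=O\big(\hat\ell\,\Psi(n,P,H)\big).
$$

For the lower bound it suffices to treat the three terms separately. Theorem 6 gives $R=\Omega(\log n)$. Theorem 7 with $b=\lfloor\log P\rfloor+1\le n$ gives $R=\Omega(\log P)$.

For the third term, put $h=\min(P,H)$, $M=\lceil\log n\rceil$, and

$$
K=\left\lfloor\frac{\log(h/2)}{\log M}\right\rfloor.\tag{7}
$$

If $n<2^{21}$ or $K<1$, the third term is $O(\log n)$ and nothing remains to be shown. Otherwise $2M^K\le h$, $K\le\log P\le\sqrt n$, and $K=\Omega(\log h/\log\log n)$. The algorithm of Theorem 8 with $u=n$ is then admissible, and it gives $R\ge KM/128$. ∎

### 4.2 Relative Loss of a Universal Strategy

The values $n$ and $P$ need not be known, because a best parameter satisfies

$$
\hat\lambda\le\ell(\mathbf A),\qquad1/\hat p\le\ell(\mathbf A).\tag{8}
$$

Let $\mathcal R_H$ be the strategy that executes $\operatorname{Round}(L,L,H,L)$ for $L=4,8,16,\dots$. In particular, $\mathcal R_\infty$ takes no input about the algorithm. For $x\ge4$, put

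$$
\Phi_H(x)=x\log x\left(1+\frac{\log\min(x,H)}{\log\log x}\right).
$$

**Theorem 10.** *Let $1\le H\le\infty$ and $x\ge4$.*

*(a) Every monotone algorithm $\mathbf A$ of spread at most $H$ with $\ell(\mathbf A)\le x$ satisfies $C(\mathcal R_H,\mathbf A)=O(\Phi_H(x))$.*

*(b) For every strategy $\mathcal R$, which may depend on $x$ and $H$, there is a monotone algorithm $\mathbf A$ of spread at most $H$ with $\ell(\mathbf A)\le x$ and $C(\mathcal R,\mathbf A)=\Omega(\Phi_H(x))$.*

*In particular, the optimal worst-case expected cost over all monotone algorithms with $\ell(\mathbf A)\le x$ is*

$$
\Theta\left(\frac{x\log^2x}{\log\log x}\right).
$$

*For every fixed finite bound $H$ on the spread, it is $\Theta(x\log x)$, with constants depending on $H$.*

*Proof.* (a) The round with value $L$ costs $O(\Phi_H(L))$. Let $L_0<2x$ be the first value with $L_0\ge x$. The function $\Phi_H(L)/L$ is nondecreasing up to a constant factor, and $\Phi_H(2L)\le\frac92\Phi_H(L)$ for $L\ge4$. Hence the rounds up to $L_0$ cost $O(\Phi_H(x))$ together.

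By (8) and Corollary 1, the $i$th round after $L_0$ is reached with probability at most $10^{-i}$. The later rounds therefore contribute $O(\Phi_H(x))\sum_{i\ge1}(9/20)^i$.

(b) Theorem 6 with $n=\lfloor x\rfloor$ gives the lower bound $\Omega(x\log x)$. This suffices for bounded $x$. For large $x$, put $n=\lfloor\sqrt x/2\rfloor$, $M=\lceil\log n\rceil$, and $h=\min(n,H)$, and define $K$ by (7). If $K<1$, then $H<2M$, so $\Phi_H(x)=O(x\log x)$ and the first bound again suffices.

Otherwise $2M^K\le h\le n$ and $K\le\sqrt n$. Apply Theorem 8 with

$$
u=\left\lfloor\frac{x}{8M^{K-1}}\right\rfloor\ge\left\lfloor\frac x{4n}\right\rfloor\ge n.
$$

Then $x/8\le U\le x/4$. The resulting algorithm has spread at most $H$, and $\ell(\mathbf A)\le4U\le x$. The expected cost is at least

$$
\frac{KMx}{256}=\Omega\left(\frac{x\log x\,\log\min(x,H)}{\log\log x}\right).
$$

The larger of the two lower bounds is $\Omega(\Phi_H(x))$. ∎

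By Theorem 6, every oblivious strategy has worst-case cost $\Omega(x^2)$ on the same class. Reacting to run lengths thus reduces the worst-case cost ratio from at least linear in $x$ to polylogarithmic.

### 4.3 Relative Loss for Sharp Thresholds and for Regular Costs

The next result concerns the problem of [2] with only the linear cost assumption removed.

**Corollary 2.** *Let $n\ge4$. Over all threshold algorithms with $\hat\lambda\le n$, the optimal worst-case value of $C(\mathcal R,\mathbf A)/F(\hat\lambda)$ lies between*

$$
\log n-2\qquad\text{and}\qquad\log n+O\big((\log n)^{3/4}\big).
$$

*Proof.* The lower bound is Theorem 6. For the upper bound, use Theorem 5 and (5) with $m=\lceil(\log n)^{1/4}\rceil$. ∎

The lower bound holds even if $F(\hat\lambda)$ is known. The factor 4 that is paid in online bidding for not knowing this cost therefore does not appear in the leading term.

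The hard cost function in Theorem 6 has a large jump. Excluding such jumps makes the relative loss much smaller, but does not make it bounded.

**Corollary 3.** *Fix $D\ge2$ and $P\ge1$. Consider the monotone algorithms with $p(n)\ge1/P$ and $F(2\lambda)\le DF(\lambda)$ for all $\lambda$. As $n\to\infty$, the optimal worst-case value of $C(\mathcal R,\mathbf A)/\ell_{n,P}(\mathbf A)$ is $\Theta(\log\log n)$, with constants depending on $D$ and $P$.*

*Proof.* The algorithm $\mathbf A'(j)=\mathbf A(2^{j-1})$ is monotone. With $n'=\lceil\log n\rceil+1$, rounding up to a power of two gives $\ell_{n',P}(\mathbf A')\le D\,\ell_{n,P}(\mathbf A)$. The upper bound follows from Theorem 9 applied to $\mathbf A'$.

For the lower bound, let $M=\lceil\log n\rceil$. Choose the threshold $\hat\lambda$ uniformly from the $v$ values $1,M,M^2,\dots$ that do not exceed $n$. Let $F(\lambda)=n\lceil\lambda/\hat\lambda\rceil$. This defines a threshold algorithm with $F(2\lambda)\le2F(\lambda)$ and reference cost $n$.

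Put $k=\lfloor\log v\rfloor-1<M$ and consider the first $kn$ evaluations. Before the first success, a run reveals only whether it ends at its $n$th evaluation, that is, whether $\lambda\le\hat\lambda$. At most $k$ runs get this far. A run can succeed within the budget only if $\hat\lambda\le\lambda<M\hat\lambda$, which singles out at most one candidate for $\hat\lambda$. By (6), the probability of success is at most $2^k/v\le1/2$.

The average cost ratio is thus at least $k/2$. Since $v\ge\log n/\log M$, this is $\Omega(\log\log n)$. ∎

## 5 Conclusion and Outlook

The optimal worst-case cost of restarting a monotone algorithm has been determined up to constant factors. An unknown cost function and an unknown success probability each contribute one logarithm to the cost ratio. The two logarithms add when the spread is bounded by a known constant. For unrestricted run lengths they multiply, apart from a doubly logarithmic saving.

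The strategies use the outcome of a run only to stop. If success cannot be recognized, as when the optimal objective value is unknown, they can be run indefinitely. The upper bounds then apply to the time of the first success, simultaneously for every target value for which the algorithm is monotone.

The strategy $\mathcal R_\infty$ also tolerates departures from monotonicity. Theorem 1 needs only an upper bound on $F$ up to $\hat\lambda$ and a lower bound on $p$ from $\hat\lambda$ onward. For $H=\infty$, Theorem 10(a) therefore holds for any algorithm with $F(\lambda)\ge\lambda$ if $\ell(\mathbf A)$ is replaced by

$$
\min_\lambda\frac{\max_{y\le\lambda}F(y)}{\inf_{y\ge\lambda}p(y)}.
$$

Several questions remain open. The constants in the analysis of Algorithm 1 are very large, and the leading constant in Theorem 10 is unknown. The reference cost refers to complete runs, so no guarantee is given against a jointly optimized parameter and cutoff. The lower bounds do not cover strategies that inspect objective values during a run. Finally, several parameters lead to a search in a partially ordered set. The noiseless version of that search was analyzed by Linial and Saks [16], but its optimal cost with random lengths and outcomes is not determined here.
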